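\documentclass[12pt,envcountsame,envcountsect,runningheads,fleqn]{llncs}

\usepackage[a4paper,margin=2.52cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\mand}{\sqcap}
\newcommand{\mor}{\sqcup}
\newcommand{\V}{\forall}
\newcommand{\E}{\exists}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mLP}{\mL_\Phi}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Two}{\mathit{Two}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\myend}{\mbox{}\hfill{\scriptsize$\vartriangleleft$}}

\title{Recognizing the Concepts Preserved by Bisimulation-Based Comparisons\\ in Description Logics}
\author{Claude}
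\date{Autonomous unpublished manuscript}
\titlerunning{Recognizing the Concepts Preserved by Comparisons}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We ask whether one can decide if a given concept is preserved by bisimulation-based comparisons. We consider the 32 description logics obtained from $\mathcal{ALC}_{reg}$ by adding any of inverse roles, nominals, number restrictions, the universal role and $\Self$. In the twelve logics that combine number restrictions with inverse roles or with $\Self$, the problem is $\Pi^1_1$-complete as soon as there are one concept name and four role names. In the other twenty it is decidable. For those twelve logics and such signatures, no recursively enumerable set of concepts captures the preserved ones, and it is undecidable whether a monotone concept is equivalent to a semi-positive one. The last result holds already for $\mathcal{ALCIQ}$ with the universal role. The same construction shows that it is undecidable whether a formula of two-variable logic with counting that is monotone in a unary predicate has an equivalent in that logic which is positive in the predicate.
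\end{abstract}

\section{Introduction}

A preservation theorem connects the shape of a formula with its behavior under a relation between structures. The classical example for negation is due to Lyndon~\cite{Lyndon59}: a first-order formula is monotone in a predicate iff it is equivalent to one in which that predicate occurs only positively. The modal $\mu$-calculus has the same property~\cite{DH00}. In a decidable logic, such a theorem also gives an algorithm. Monotonicity reduces to unsatisfiability, so one can decide whether negation can be removed from a given formula.

In modal logic, the relations that go with negation-free formulas are the directed simulations of Kurtonina and de Rijke~\cite{KR97}. They treat transitions as bisimulations do, but let the set of true atoms grow. A first-order formula is preserved by them iff it is equivalent to a negation-free modal formula. Divroodi and Nguyen~\cite{DN13,DN17} adapted these relations, first under the name of comparisons, to 32 description logics (DLs) based on $\mathcal{ALC}_{reg}$. They defined semi-positive concepts, proved that comparisons preserve them, and obtained a Hennessy-Milner theorem.

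Being semi-positive is thus a sufficient condition for preservation, and it can be checked by inspection. Can preservation itself be checked? One may expect the answer to depend only on the decidability of the logic. However, when number restrictions are present, a comparison supplies a bijection between the successors of any two related elements, and these bijections need not agree with one another. A step along a role followed by a step back may lead to the starting point in one interpretation and to another element in the other. A step along a loop may have the same effect.

In this paper we show that this phenomenon marks the exact border of decidability. Call a logic {\em critical} if it has number restrictions together with inverse roles or $\Self$. Preservation is decidable in the twenty logics that are not critical. In the twelve critical ones, over any signature with at least one concept name and four role names:
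\begin{itemize}
\item preservation is $\Pi^1_1$-complete;
\item no recursively enumerable set of concepts captures the preserved concepts up to equivalence, so no effective enlargement of the class of semi-positive concepts within the logic gives a converse of the preservation theorem;
\item equivalence to a semi-positive concept is undecidable, over arbitrary as well as over finite interpretations.
\end{itemize}
The hard instances are monotone and have the form $N \mor (P \mand \lnot A)$, with $N$ and $P$ semi-positive and $A$ a concept name. The question is therefore whether a single negation, outside all quantifiers, can be removed. If the universal role is available, the last item needs no transitive closure. It then carries over to $C^2$, the two-variable fragment of first-order logic with counting, interpreted over arbitrary structures.

The closest earlier result is Kuperberg's theorem~\cite{Kuperberg23} that definability of a regular language of finite words in positive first-order logic is undecidable. From his proof we borrow the idea of superimposing consecutive configurations, which are told apart by a counter modulo three. His theorem concerns a class of structures on which Lyndon's theorem fails, as it does on the class of all finite structures~\cite{AG87}. Our star-free instances are first-order formulas that are monotone over all structures. They do have positive first-order equivalents, and what is undecidable is whether one exists in the logic at hand. Dvorkin~\cite{Dvorkin26} exhibits normal modal logics, including all those between K4.3 and S4.3, in which some monotone formula has no positive equivalent. Kuijer et al.~\cite{KTWZ25} study the removal of counting rather than negation. For graded modal logic with inverse, nominals and the universal modality, they prove that separability of two formulas is undecidable, whereas definability of a single formula is decidable. For negation, definability itself turns out to be undecidable, and nominals are not needed.

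We have not found the decidability of our two problems settled in the literature for any of the critical logics, nor that of positive definability in $C^2$.

\section{Notation and Semantics}

We recall the setting of~\cite{DN13}. A {\em signature} consists of finitely many concept names, role names and individual names. Let $\Phi \subseteq \{I,O,Q,U,\Self\}$. The {\em basic roles} are the role names and, if $I \in \Phi$, their inverses $r^-$. Roles of $\mLP$ are built from basic roles, $\varepsilon$ and tests $C?$ by $\circ$, $\mor$ and ${}^*$. Concepts of $\mLP$ are built from concept names, $\top$ and $\bot$ by $\lnot$, $\mand$, $\mor$, $\E R.C$ and $\V R.C$. In addition, there are
\begin{itemize}
\item nominals $\{a\}$, if $O \in \Phi$,
\item number restrictions $\geq\!n\,R.C$ and $\leq\!n\,R.C$ for basic roles $R$, if $Q \in \Phi$,
\item the concepts $\E U.C$ and $\V U.C$, where $U$ is the universal role, if $U \in \Phi$,
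\item the concepts $\E r.\Self$, true at the elements with an $r$-loop, if $\Self \in \Phi$.
\end{itemize}
Interpretations $\mI = \langle \Delta^\mI,\cdot^\mI\rangle$ have the usual semantics. An element is {\em named} if it is $a^\mI$ for some individual name $a$. When $\mI$ is clear, we write $x \in C$ for $x \in C^\mI$.

A concept is {\em semi-positive} if it is obtained from concept names, $\top$, $\bot$, nominals and concepts $\E r.\Self$ by the constructors $C \mand D$, $C \mor D$, $\E R.C$, $\V S.C$, $\geq\!n\,R.C$ and $\leq\!n\,R.\lnot C$, as far as $\Phi$ allows them. Here all tests in $R$ must have the form $E?$ and all tests in $S$ the form $(\lnot E)?$, with $E$ semi-positive. In particular, the concept
\[ (=\!n\,R) \ :=\ (\geq\!n\,R.\top) \mand (\leq\!n\,R.\lnot\bot) \]
is semi-positive.

An {\em $\mLP$-comparison} between $\mI$ and $\mI'$ is a relation $Z \subseteq \Delta^\mI \times \Delta^{\mI'}$ such that, for all $(x,x') \in Z$, individual names $a$, concept names $B$, role names $r$ and basic roles $R$:
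\begin{align}
& Z(a^\mI,a^{\mI'}); \label{c:ind}\\
& x \in B^\mI \text{ implies } x' \in B^{\mI'}; \label{c:atom}\\
& \text{for each $R$-successor $y$ of $x$ there is an $R$-successor $y'$ of $x'$ with $Z(y,y')$}; \label{c:forth}\\
& \text{for each $R$-successor $y'$ of $x'$ there is an $R$-successor $y$ of $x$ with $Z(y,y')$}; \label{c:back}\\
& \text{if $O \in \Phi$: $x = a^\mI$ implies $x' = a^{\mI'}$}; \label{c:O}\\
& \text{if $Q \in \Phi$: $Z$ contains a bijection from the $R$-successors of $x$ to those of $x'$}; \label{c:Q}\\
& \text{if $\Self \in \Phi$: $r^\mI(x,x)$ implies $r^{\mI'}(x',x')$}; \label{c:Self}\\
& \text{if $U \in \Phi$: $Z$ has domain $\Delta^\mI$ and range $\Delta^{\mI'}$}. \label{c:U}
\end{align}
It is an {\em $\mLP$-bisimulation} if its inverse is an $\mLP$-comparison too. Elements related by an $\mLP$-bisimulation satisfy the same concepts of $\mLP$.

\begin{theorem}[{\cite[Section~4]{DN13}}]\label{thm:DN}
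A composition of $\mLP$-comparisons is an $\mLP$-comparison. If $Z$ is an $\mLP$-comparison between $\mI$ and $\mI'$, $Z(x,x')$ holds and $C$ is a semi-positive concept of $\mLP$, then $x \in C^\mI$ implies $x' \in C^{\mI'}$.
\end{theorem}

\section{Preservation and Semi-Positive Definability}

A {\em counterexample} for a concept $C$ of $\mLP$ consists of interpretations $\mI$ and $\mI'$, an $\mLP$-comparison $Z$ between them, and a pair $(x,x') \in Z$ with $x \in C^\mI$ and $x' \notin C^{\mI'}$. We say that $C$ is
\begin{itemize}
\item {\em semi-positively definable} if it is equivalent to a semi-positive concept of $\mLP$;
\item {\em preserved} if it has no counterexample;
\item {\em monotone} if enlarging the extensions of concept names, with everything else unchanged, never removes an element from the extension of $C$.
\end{itemize}
The first property implies the second by Theorem~\ref{thm:DN}. The second implies the third, since the identity is a comparison between an interpretation and any such enlargement.

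\begin{example}
Let $\{Q,I\} \subseteq \Phi$ and $C = \E r.(\geq\!2\,r^-.A) \mor (\E r.\E r^-.A \mand \lnot A)$. An element satisfies $C$ iff it shares an $r$-successor with some {\em other} element that is in $A$. Hence $C$ is monotone. Let $\Delta^\mI = \{x,y,z\}$, $r^\mI = \{(x,z),(y,z)\}$ and $A^\mI = \{y\}$. Let the other concept and role names be empty and all individual names denote $z$. The identity together with the pair $(x,y)$ is a comparison between $\mI$ and itself. As $x \in C$ and $y \notin C$, the concept $C$ is not preserved.
\myend
\end{example}

We call $\Phi$ {\em critical} if $\{Q,I\} \subseteq \Phi$ or $\{Q,\Self\} \subseteq \Phi$. Twelve of the 32 sets $\Phi$ are critical. A signature is {\em rich} if it has at least one concept name and at least four role names. In Sections~\ref{sec:enc} and~\ref{sec:crit} we fix a critical $\Phi$ and a rich signature, with a concept name $A$ and distinct role names $r_0$, $r_1$, $s$, $v$.

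\section{Encoding Domino Systems}\label{sec:enc}

A {\em domino system} is a triple $\mT = \langle T,H,V\rangle$, where $T$ is a finite non-empty set of tiles and $H,V \subseteq T \times T$. A {\em tiling} of a subset of $\ZZ\times\ZZ$ is a map $\tau$ from that set to $T$ such that $(\tau(i,j),\tau(i+1,j)) \in H$ and $(\tau(i,j),\tau(i,j+1)) \in V$ whenever both values are defined. By K\"onig's lemma, a system that tiles arbitrarily large squares tiles the plane. A tiling of the plane is {\em periodic} if it has a period $q \geq 1$ in each of the two coordinates. For $t_0 \in T$, a tiling of $\NN\times\NN$ or $\ZZ\times\NN$ is {\em $t_0$-recurring} if $\tau(0,j) = t_0$ for infinitely many $j$.

\subsection{Arrays}

A {\em label} is a pair $(k,t) \in \ZZ_3 \times T$, and $k$ is its {\em phase}. An {\em array} $\lambda$ assigns a set $\lambda(i,j)$ of labels to each $(i,j) \in \NN\times\NN$. It is {\em full} if no $\lambda(i,j)$ is empty and, for every $i$, there is $k$ such that the phases $k$, $k+1$, $k+2$ occur in $\lambda(i,0)$, $\lambda(i+1,0)$, $\lambda(i+2,0)$, respectively. It has a {\em conflict at $(i,j)$} if one of the following holds:
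\begin{itemize}
\item all three phases occur in $\lambda(i,j) \cup \lambda(i,j+1)$;
\item $\lambda(i,j)$ contains labels $(k,t)$ and $(k+1,t')$ with $(t,t') \notin H$;
\item there are $(k,t) \in \lambda(i,j)$ and $(k,t') \in \lambda(i,j+1)$ with $(t,t') \notin V$.
\end{itemize}
Conflicts persist when labels are added. An array is {\em $t_0$-recurring} if phase $0$ occurs in every $\lambda(0,j)$, phase $1$ occurs in $\lambda(1,0)$, phase $2$ occurs in $\lambda(2,0)$, and $(0,t_0) \in \lambda(0,j)$ for infinitely many $j$. The {\em overlay} of $\lambda$ is the array
\[ \lambda^+(i,j) = \lambda(i,j) \cup \lambda(i+1,j). \]

\begin{lemma}\label{lem:array}
Let $\lambda$ be a full array such that $\lambda^+$ has no conflict. Then $\mT$ tiles the plane. If $\lambda$ is also $t_0$-recurring, then $\mT$ has a $t_0$-recurring tiling of $\NN\times\NN$.
\end{lemma}

The proof is given in the appendix.

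\subsection{The Concepts}

For $c \in \{0,1\}$ we define a role $L_c$ and a concept $\Two_c$ by
\begin{align*}
& L_c = r_c \circ r_c^-, && \Two_c = (=\!1\,r_c) \mand \V r_c.(=\!2\,r_c^-) && \text{if } I \in \Phi,\\
& L_c = r_c, && \Two_c = \E r_c.\Self \mand (=\!2\,r_c) && \text{otherwise.}
\end{align*}
In both cases, an element of $\Two_c$ has exactly two $L_c$-successors and is itself one of them. Let $W = U$ if $U \in \Phi$, and $W = (L_0 \mor L_1 \mor v)^*$ otherwise. Fix a bijection $\nu$ from the labels to $\{1,\ldots,3|T|\}$. Writing $s^n$ for $n$-fold composition, put
\begin{align*}
& B_{k,t} = \E s^{\nu(k,t)}.A, && K_k = \textstyle\bigsqcup_{t \in T} B_{k,t},\\
& \Y D = \E L_1.(A \mand D), && \X D = \V L_0.(A \mor \Y D).
\end{align*}
If $D$ is semi-positive, then so are $\Y D$ and $\X D$. Hence the following concepts, in which $k$ ranges over $\ZZ_3$, are all semi-positive:
\begin{align*}
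\Cell ={}& \Two_0 \mand \Two_1 \mand (=\!1\,v) \mand \V(L_0 \mor L_1 \mor v).\E v.\top \mand \E L_0.A \mand \E L_1.A\\
 & \mand \textstyle\bigsqcup_k (K_k \mand \X K_{k+1} \mand \X\X K_{k+2}),\\[0.5ex]
\Bad ={}& \V L_0.A \mor \V L_1.A \mor \textstyle\bigsqcap_k (K_k \mor \E v.K_k)\\
 & \mor \textstyle\bigsqcup_{k,\,(t,t') \notin H} (B_{k,t} \mand B_{k+1,t'})
   \mor \textstyle\bigsqcup_{k,\,(t,t') \notin V} (B_{k,t} \mand \E v.B_{k,t'}),\\[0.5ex]
P ={}& \E v.\top \mand \V W.(\V v.\bot \mor \Cell),\\
N ={}& \E W.(\E v.\top \mand \Bad),\\
\Rec ={}& \X K_1 \mand \X\X K_2 \mand \V v^*.(K_0 \mand \E v^*.B_{0,t_0}).
\end{align*}
Our reductions produce the concepts
\[ C_\mT = N \mor (P \mand \lnot A), \qquad C_{\mT,t_0} = N \mor (P \mand \X\Rec \mand \lnot A). \]

Call an element of an interpretation {\em regular} if it satisfies $P \mand \lnot N$. A regular element $x$ is a $W$-successor of itself, so it satisfies $\Cell \mand \lnot\Bad$. Its $L_0$-, $L_1$- and $v$-successors are regular as well: they satisfy $\E v.\top$, and their $W$-successors are $W$-successors of $x$. Exactly one of the two $L_c$-successors of $x$ is in $A$. We may therefore define the following maps on regular elements:
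\begin{itemize}
\item $\alpha(x)$ is the $L_1$-successor of $x$ that is in $A$;
\item $\beta(x)$ is the $L_0$-successor of $x$ that is not in $A$;
\item $f(x) = \alpha(\beta(x))$, and $g(x)$ is the $v$-successor of $x$.
\end{itemize}
Then $x \in \Y D$ iff $\alpha(x) \in D$, and $x \in \X D$ iff $f(x) \in D$. Since $x$ is one of its own $L_c$-successors, we have
\begin{equation}\label{eq:key}
\alpha(x) = f(x) \ \text{ if } x \notin A, \qquad\qquad \alpha(x) = x \ \text{ if } x \in A.
\end{equation}
So $\Y$ and $\X$ inspect one and the same element when $x \notin A$, and two elements that are one $f$-step apart when $x \in A$. This is how an array gets superimposed on its own shift.

The array of a regular element $x$ is
\[ \lambda_x(i,j) = \{(k,t) \mid g^j(f^i(x)) \in B_{k,t}\}. \]
It is full by the last conjunct of $\Cell$. It has no conflict, since a conflict at $(i,j)$ would put $g^j(f^i(x))$ in $\Bad$. For any array $\lambda$ and $m \in \NN$, define the semi-positive concepts
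\[ D_{\lambda,m} = \bigsqcap_{i,j \leq m}\ \bigsqcap_{(k,t) \in \lambda(i,j)} \X^i\,\E v^j.B_{k,t},
\qquad E_{\lambda,m} = \Y D_{\lambda,m} \mand \X D_{\lambda,m}. \]
A regular element $x$ satisfies $D_{\lambda,m}$ iff $\lambda(i,j) \subseteq \lambda_x(i,j)$ for all $i,j \leq m$.

\begin{lemma}\label{lem:E}
Let $x$ be regular and $m \in \NN$.
\begin{enumerate}
\item If $x \notin A$ and $\lambda = \lambda_{f(x)}$, then $x \in E_{\lambda,m}$.
\item If $x \in A$ and $x \in E_{\lambda,m}$ for an array $\lambda$, then $\lambda^+$ has no conflict at any $(i,j)$ with $i,j < m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows from~\eqref{eq:key}, as $f(x) \in D_{\lambda,m}$. For the second, \eqref{eq:key} shows that both $x$ and $f(x)$ satisfy $D_{\lambda,m}$. Thus $\lambda(i,j) \subseteq \lambda_x(i,j) \cap \lambda_x(i+1,j)$ for $i,j \leq m$, and so $\lambda^+(i,j) \subseteq \lambda_x(i+1,j)$ for $i < m$ and $j \leq m$. A conflict of $\lambda^+$ at $(i,j)$ with $i,j < m$ would give a conflict of $\lambda_x$ at $(i+1,j)$.
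\myend
\end{proof}

\begin{lemma}\label{lem:def}
If $\mT$ does not tile the plane, then $C_\mT$ is equivalent to a semi-positive concept. If $U \in \Phi$, that concept can be chosen without ${}^*$ and tests.
\end{lemma}

\begin{proof}
The full arrays form a closed subset of a product of finite discrete spaces, hence a compact space. By Lemma~\ref{lem:array}, it is covered by the open sets ``$\lambda^+$ has a conflict at $(i,j)$''. So there is $m$ such that the overlay of every full array has a conflict at some $(i,j)$ with $i,j < m$. Let $E$ be the disjunction of the finitely many distinct concepts $E_{\lambda,m}$ with $\lambda$ full. By Lemma~\ref{lem:E}, a regular element satisfies $E$ iff it satisfies $\lnot A$. Therefore $C_\mT$ is equivalent to $N \mor (P \mand E)$.
\myend
\end{proof}

\begin{lemma}\label{lem:sound}
The concepts $C_\mT$ and $C_{\mT,t_0}$ are monotone. If $C_{\mT,t_0}$ has a counterexample, then $\mT$ has a $t_0$-recurring tiling of $\NN\times\NN$.
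\end{lemma}

\begin{proof}
Consider a counterexample for either concept, with the pair $(x,x')$. We have $x' \notin N$, so $x \notin N$ by Theorem~\ref{thm:DN}. Hence $x$ satisfies the second disjunct. The semi-positive conjuncts of that disjunct pass to $x'$, which must therefore fail $\lnot A$. Thus $x$ and $x'$ are regular, $x \notin A^\mI$ and $x' \in A^{\mI'}$.

A failure of monotonicity is a counterexample in which $\mI'$ is an enlargement of $\mI$ and $x' = x$. The $L_0$-successor of $x$ other than $x$ is in $A^\mI$. So both $L_0$-successors are in $A^{\mI'}$, contradicting the regularity of $x'$.

Now take any counterexample for $C_{\mT,t_0}$ and let $\lambda = \lambda_{f(x)}$. This array is full, and it is $t_0$-recurring because $f(x) \in \Rec$. By Lemma~\ref{lem:E}(1) and Theorem~\ref{thm:DN}, $x' \in E_{\lambda,m}$ for every $m$. By Lemma~\ref{lem:E}(2), $\lambda^+$ has no conflict, and Lemma~\ref{lem:array} applies.
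\myend
\end{proof}

An interpretation is {\em padded} if it has an element that lies on no edge, belongs to no concept name, and is the value of all individual names.

\begin{lemma}\label{lem:models}
\
\begin{enumerate}
\item If $\mT$ tiles $\ZZ\times\NN$, then $C_\mT$ has a counterexample with padded interpretations.
\item If $\mT$ has a $t_0$-recurring tiling of $\ZZ\times\NN$, then $C_{\mT,t_0}$ has a counterexample with padded interpretations.
\item If $\mT$ has a periodic tiling, then $C_\mT$ has a counterexample with finite interpretations.
\end{enumerate}
\end{lemma}

The counterexamples are constructed in the appendix.

\section{Undecidability for the Critical Logics}\label{sec:crit}

\begin{theorem}\label{thm:def}
Let $\Phi$ be critical and the signature rich. Then semi-positive definability and preservation are undecidable for $\mLP$. They remain so if only finite interpretations are admitted in their definitions. This holds for monotone inputs of the form $N \mor (P \mand \lnot A)$ with $N$ and $P$ semi-positive. If $U \in \Phi$, the inputs need contain neither ${}^*$ nor tests.
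\end{theorem}

\begin{proof}
If $\mT$ does not tile the plane, then by Lemma~\ref{lem:def} and Theorem~\ref{thm:DN} the concept $C_\mT$ is a positive instance of all four problems. If $\mT$ has a periodic tiling, then by Lemma~\ref{lem:models}(3) and Theorem~\ref{thm:DN} it is a negative instance of all four. Gurevich and Koryakov~\cite{GK72} proved that no decidable set contains all systems of the first kind and none of the second. The inputs are monotone by Lemma~\ref{lem:sound}.
\myend
\end{proof}

Compositions and unions of roles can be unfolded into nested quantifiers and Boolean connectives. For $\Phi = \{I,Q,U\}$, the concept $C_\mT$ and the equivalent given by Lemma~\ref{lem:def} are thus concepts of $\mathcal{ALCIQ}$ with the universal role. With transitive closure, preservation is much harder.

\begin{theorem}\label{thm:pi11}
Let $\Phi$ be critical and the signature rich. Then the set of preserved concepts of $\mLP$ is $\Pi^1_1$-complete.
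\end{theorem}

\begin{proof}
Harel~\cite{Harel86} showed that it is $\Sigma^1_1$-complete whether a given system has a $t_0$-recurring tiling of $\NN\times\NN$. Add to the system a blank tile $\square$, put $(\square,t)$ in $H$ for all tiles $t$ including $\square$, and put $(\square,\square)$ in $V$. Call the result $\mT$. In a tiling of $\NN\times\NN$ by $\mT$, a column that contains $t_0$ has no blank, and neither has any column to its right. So the answer is unchanged. Moreover, every tiling of $\NN\times\NN$ now extends by blanks to $\ZZ\times\NN$. By Lemmas~\ref{lem:sound} and~\ref{lem:models}(2), the answer is positive iff $C_{\mT,t_0}$ is not preserved. This proves hardness.

For membership, regard a counterexample for $C$ as one first-order structure. It consists of $\mI$, $\mI'$, $Z$, the pair $(x,x')$, a choice of the bijections in~\eqref{c:Q} (one four-place relation for each basic role), and the extensions of all concepts and roles occurring in $C$. A countable elementary substructure is again a counterexample. Indeed, all requirements are first-order except the clause for $R^*$, and a pair in $R^*$ lies in some $R^n$, which is a first-order fact about that pair. For structures whose domain is a subset of $\NN$, the requirements are arithmetical, uniformly in $C$. Hence the existence of a counterexample is a $\Sigma^1_1$ property of $C$.
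\myend
\end{proof}

\begin{corollary}\label{cor:syntax}
Let $\Phi$ be critical and the signature rich. There is no recursively enumerable set $\mathcal{S}$ of concepts of $\mLP$ such that the preserved concepts of $\mLP$ are exactly those equivalent to a member of $\mathcal{S}$.
\end{corollary}

\begin{proof}
We first note that satisfiability of a concept in padded interpretations is decidable. Replace all nominals by one fresh concept name. Require that it be non-empty and that its elements lie on no edge and in no other concept name. Merging those elements changes no truth value, so uniqueness need not be enforced. Next, express $\V U$ by $\E U$, guess the truth values of the subconcepts $\E U.D$, and record the guess by inclusion axioms and by assertions about fresh individuals. The result is a knowledge base of $\mathcal{ZIQ}$, a DL that contains $\mL_{\{I,Q,\Self\}}$. Satisfiability of such knowledge bases is decidable~\cite{CEO09}.

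Suppose $\mathcal{S}$ exists, and let $\mT$ have a blank tile as above. If $C_{\mT,t_0}$ is preserved, it agrees with some member of $\mathcal{S}$ on all padded interpretations. If it is not preserved, then by Lemmas~\ref{lem:sound} and~\ref{lem:models}(2) it has a counterexample with padded interpretations. As all members of $\mathcal{S}$ are preserved, none of them agrees with it on both of these. So the pairs $(\mT,t_0)$ for which $C_{\mT,t_0}$ is preserved can be enumerated, although they form a $\Pi^1_1$-hard set.
\myend
\end{proof}

Formulas of $C^2$ are built from relational atoms and equalities in two variables by $\lnot$, $\land$, $\lor$ and the quantifiers $\E^{\geq n}$. Such a formula is {\em positive in $A$} if every occurrence of $A$ is under an even number of negations. Equalities and binary atoms may be negated freely.

\begin{theorem}\label{thm:C2}
It is undecidable whether a formula of $C^2$ with one free variable is equivalent, over all structures, to a formula of $C^2$ that is positive in $A$. This holds for inputs that are monotone in $A$ and use only the unary predicate $A$ and four binary predicates.
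\end{theorem}

The proof, which reuses the interpretations of Lemma~\ref{lem:models}, is given in the appendix.

\section{Decidability for the Other Logics}

The signature is now arbitrary. We may assume that $\{O,U\} \subseteq \Phi$, for the following reasons. If $U \notin \Phi$, restrict the interpretations of a counterexample to the domain and the range of $Z$. These sets contain the named elements and are closed under successors along basic roles, so we obtain a counterexample that satisfies~\eqref{c:U}. If $O \notin \Phi$, the individual names can be dropped from the signature, since one can always meet~\eqref{c:ind} by interpreting all of them as $x$ and $x'$. Condition~\eqref{c:O} is then vacuous. Two non-critical cases remain.

\subsection{The Case without $Q$}

Here filtration applies, provided that each element of $\mI'$ remembers the types of all elements of $\mI$ related to it.

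\begin{lemma}\label{lem:noQ}
Let $\{O,U\} \subseteq \Phi \subseteq \{I,O,U,\Self\}$. If a concept $C$ of $\mLP$ has a counterexample, then it has one of size at most doubly exponential in the size of $C$ and of the signature.
\end{lemma}

The proof is given in the appendix.

\subsection{The Case with $Q$ but without $I$ and $\Self$}

In this case one can choose the bijections once and for all and arrange that $\mI$ covers $\mI'$. Many elements may still lie over one named element of $\mI'$, so we look for $\mI$ inside the unfolding of $\mI'$.

\begin{lemma}\label{lem:Q}
For $\Phi = \{O,Q,U\}$, it is decidable whether a concept of $\mLP$ has a counterexample.
\end{lemma}

This lemma, too, is proved in the appendix. Lemmas~\ref{lem:noQ} and~\ref{lem:Q} and Theorem~\ref{thm:pi11} together give the classification.

\begin{theorem}\label{thm:main}
If $\Phi$ is not critical, then preservation is decidable for $\mLP$. Over a rich signature, preservation is therefore decidable for exactly twenty of the 32 logics, and $\Pi^1_1$-complete for the other twelve.
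\end{theorem}

\section{Conclusions}

We have determined, over rich signatures, in which of the considered DLs preservation by comparisons is decidable. The only obstacle is the combination of number restrictions with inverse roles or $\Self$. With that combination the preserved concepts have no effective syntax, and semi-positive definability is undecidable even for monotone concepts. We have not addressed the exact complexity of preservation, or semi-positive definability, in the twenty other logics.

\newpage
\appendix

\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:array}}

For each $i$, choose $k_i$ such that the phases $k_i$, $k_i+1$, $k_i+2$ occur in $\lambda(i,0)$, $\lambda(i+1,0)$, $\lambda(i+2,0)$. The phases $k_i+1$, $k_i+2$, $k_{i+1}$ and $k_{i+1}+1$ all occur in $\lambda^+(i+1,0)$, which has at most two phases. Hence $\{k_{i+1},k_{i+1}+1\} = \{k_i+1,k_i+2\}$, that is, $k_{i+1} = k_i+1$.

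Call a position $(i,j)$ {\em good} if the phase $k_i$ occurs in $\lambda(i,j)$. Every $(i,0)$ is good. We claim that
\begin{equation}\label{eq:good}
\text{if $i \geq 1$ and $(i-1,j)$, $(i,j)$, $(i+1,j)$ are good, then $(i,j+1)$ is good.}
\end{equation}
Since $\lambda$ is full, some phase $k$ occurs in $\lambda(i,j+1)$. It then occurs in both $\lambda^+(i-1,j+1)$ and $\lambda^+(i,j+1)$. The phases $k_i-1$ and $k_i$ occur in $\lambda^+(i-1,j)$, and $\lambda^+$ has no conflict there, so $k \in \{k_i-1,k_i\}$. The phases $k_i$ and $k_i+1$ occur in $\lambda^+(i,j)$, so likewise $k \in \{k_i,k_i+1\}$. Thus $k = k_i$, which proves~\eqref{eq:good}.

For each good position choose $\tau(i,j)$ with $(k_i,\tau(i,j)) \in \lambda(i,j)$. If $(i,j)$ and $(i+1,j)$ are good, then $\lambda^+(i,j)$ contains $(k_i,\tau(i,j))$ and $(k_i+1,\tau(i+1,j))$, so the two tiles are related by $H$. If $(i,j)$ and $(i,j+1)$ are good, the absence of a conflict of the third kind shows that their tiles are related by $V$. So $\tau$ is a tiling of the good positions. By~\eqref{eq:good} and induction on $j$, these include all $(i,j)$ with $i \geq j$, and hence arbitrarily large squares. Therefore $\mT$ tiles the plane.

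If $\lambda$ is $t_0$-recurring, we may take $k_0 = 0$. Then every $(0,j)$ is good, and by~\eqref{eq:good} every position is good. Choosing $\tau(0,j) = t_0$ whenever $(0,t_0) \in \lambda(0,j)$ gives a $t_0$-recurring tiling of $\NN\times\NN$.

\subsection*{Proof of Lemma~\ref{lem:models}}

Let $\tau$ be a tiling of $\ZZ\times\NN$, and let $b(n,j)$ be the label $(n \bmod 3,\tau(n,j))$. We define $\mI$ and $\mI'$ on a common domain. For $i \in \ZZ$ and $j \in \NN$, it contains
\begin{itemize}
\item a {\em cell} $(i,j)$, whose only $v$-successor is $(i,j+1)$;
\item elements $(i,j,l)$ for $1 \leq l \leq 3|T|$, where $(i,j), (i,j,1), (i,j,2),\ldots$ is an $s$-path;
\item if $I \in \Phi$, an element $(i+\frac12,j)$.
\end{itemize}
There is one more element $\star$, which interprets all individual names. A cell $(i,j)$ {\em carries} the label $(k,t)$ if $(i,j,\nu(k,t)) \in A$, that is, if the cell satisfies $B_{k,t}$.

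Each pair of cells $\{(i,j),(i+1,j)\}$ is made into a {\em $c$-block} for one $c \in \{0,1\}$. If $I \in \Phi$, this means that both cells get an $r_c$-edge to $(i+\frac12,j)$. Otherwise, it means that $r_c$ contains all four pairs of these two cells, loops included. In both cases the $L_c$-successors of a cell will be the members of its $c$-block. The remaining data are as follows.
\begin{itemize}
\item In $\mI$, the cell $(i,j)$ is in $A$ iff $i$ is odd. The pair $\{(i,j),(i+1,j)\}$ is a $0$-block for odd $i$ and a $1$-block for even $i$. The cells $(2n+1,j)$ and $(2n+2,j)$ carry just $b(n,j)$.
\item In $\mI'$, the cell $(i,j)$ is in $A$ iff $i$ is even. The pair $\{(i,j),(i+1,j)\}$ is a $0$-block for even $i$ and a $1$-block for odd $i$. The cells $(2n,j)$ and $(2n+1,j)$ carry just $b(n-1,j)$ and $b(n,j)$.
\end{itemize}
No other edges or memberships hold, so both interpretations are padded.

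\paragraph{The truth values.}
Only cells have $v$-successors, and every block has exactly one member in $A$. In $\mI$, a concept $\X D$ holds at $(2n+1,j)$, and likewise at $(2n+2,j)$, iff $D$ holds at $(2n+3,j)$. In $\mI'$, it holds at $(2n,j)$, and likewise at $(2n+1,j)$, iff $D$ holds at $(2n+2,j)$. Hence all cells satisfy $\Cell$ in both interpretations, with $k = n \bmod 3$ in the last conjunct.

No cell satisfies $\Bad$. Indeed, a column of cells carries at most two phases. If a cell carries $(k,t)$ and $(k+1,t')$, then $t = \tau(n-1,j)$ and $t' = \tau(n,j)$ for some $n$ and $j$. If a cell and its $v$-successor carry $(k,t)$ and $(k,t')$, then $t = \tau(n,j)$ and $t' = \tau(n,j+1)$ for some $n$ and $j$.

So $(0,0)$ is regular in both interpretations. It is in $A^{\mI'}$ and not in $A^\mI$. Therefore it satisfies $C_\mT$ in $\mI$, and satisfies neither $C_\mT$ nor $C_{\mT,t_0}$ in $\mI'$. If $\tau$ is $t_0$-recurring, then $(1,0) \in \Rec^\mI$, and so $(0,0)$ satisfies $C_{\mT,t_0}$ in $\mI$.

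\paragraph{The comparison.}
Let $\sigma_+$ and $\sigma_-$ be the maps that fix $\star$ and add $1$ and $-1$, respectively, to the first coordinate of any other element. Each is an isomorphism from $\mI$ to $\mI'$ with respect to the roles and individual names. Each maps $A^\mI$ into $A^{\mI'}$, because $(i,j)$ carries in $\mI'$ the labels that $(i-1,j)$ and $(i+1,j)$ carry in $\mI$. So $\sigma_+$ and $\sigma_-$ are $\mLP$-comparisons. Put
\[ Z = \sigma_+ \cup \sigma_- \cup \{(d,d) \mid \text{the first coordinate of $d$ is $0$}\}. \]
It remains to check the conditions for the pairs $(d,d)$ of the last set.

Condition~\eqref{c:atom} holds, since $(0,j) \notin A^\mI$, and since the only label that $(0,j)$ carries in $\mI$ is $b(-1,j)$, which it also carries in $\mI'$. Conditions~\eqref{c:O} and~\eqref{c:Self} hold, since $d$ is not named and has the same loops on both sides. For~\eqref{c:Q}, which implies~\eqref{c:forth} and~\eqref{c:back}, we give the bijections.
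\begin{itemize}
\item Along $v$, $s$ and their inverses, the successors of $d$ are the same on both sides and have first coordinate $0$. Use the identity.
\item The $0$-block of $(0,j)$ is $\{(-1,j),(0,j)\}$ in $\mI$ and $\{(0,j),(1,j)\}$ in $\mI'$. So $\sigma_+$ maps the $r_0$-successors of $(0,j)$ in $\mI$ onto those in $\mI'$.
\item The $1$-block of $(0,j)$ is $\{(0,j),(1,j)\}$ in $\mI$ and $\{(-1,j),(0,j)\}$ in $\mI'$. Use $\sigma_-$ for $r_1$.
\end{itemize}
In all other cases $d$ has no successors on either side. Thus $Z$ is an $\mLP$-comparison that relates $(0,0)$ to $(0,0)$, and the first two assertions follow.

For the third assertion, let $\tau$ have period $q$. Carry out the same construction with first coordinates taken modulo $6q$ and second coordinates modulo $q$. All data are well defined, and the verification is unchanged.

\subsection*{Proof of Theorem~\ref{thm:C2}}

Take $\Phi = \{I,Q,U\}$ and no individual names. The standard translation of $C_\mT$ is a formula of $C^2$, and it is monotone in $A$ by Lemma~\ref{lem:sound}. If $\mT$ does not tile the plane, the translation of the concept given by Lemma~\ref{lem:def} is an equivalent formula of $C^2$ that is positive in $A$. Tiling the plane is undecidable (for instance by~\cite{GK72}), so it suffices to show that there is no such equivalent when $\mT$ tiles the plane.

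Let $\mI$, $\mI'$ and $Z$ be as in the proof of Lemma~\ref{lem:models}(1). Since $I \in \Phi$, there are no loops. We claim that for every $(d,d') \in Z$ there is a bijection $h : \Delta^\mI \to \Delta^{\mI'}$ with $h \subseteq Z$ and $h(d) = d'$ such that, for all elements $e$ and role names $r$,
\[ r^\mI(d,e) \Leftrightarrow r^{\mI'}(d',h(e)) \qquad\text{and}\qquad r^\mI(e,d) \Leftrightarrow r^{\mI'}(h(e),d'). \]
For a pair in $\sigma_+$ or $\sigma_-$, take that map. For the other pairs, let $h$ fix $\star$ and act on first coordinates as follows:
\begin{itemize}
\item it fixes $0$;
\item it exchanges $2n-1$ with $2n$, and $-(2n-1)$ with $-2n$, for every $n \geq 1$;
\item it exchanges $2n-\frac12$ with $2n+\frac12$ for every $n \in \ZZ$.
\end{itemize}
Then $h \subseteq Z$. The neighbors of $d$ along $v$ and $s$ are fixed. If $d = (0,j)$, its $r_0$- and $r_1$-successors are $(-\frac12,j)$ and $(\frac12,j)$ in $\mI$, and the same two elements in the opposite order in $\mI'$. As $h$ exchanges them, the claim holds.

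Call assignments $(d,e)$ in $\mI$ and $(d',e')$ in $\mI'$ {\em matched} if $Z(d,d')$, $Z(e,e')$, and they satisfy the same equalities and binary atoms. For matched assignments, formulas positive in $A$ transfer from $\mI$ to $\mI'$, and formulas in which every occurrence of $A$ is under an odd number of negations transfer from $\mI'$ to $\mI$. This follows by simultaneous induction. Atoms and connectives are immediate. For a quantifier $\E^{\geq n}$ on the second variable, take $h$ for $(d,d')$. Then $(d,e)$ and $(d',h(e))$ are matched for every $e$, so $h$ or $h^{-1}$ carries $n$ witnesses to $n$ witnesses. The first variable is symmetric.

Since $Z$ relates $(0,0)$ to itself, and $C_\mT$ holds there in $\mI$ but not in $\mI'$, no formula of $C^2$ positive in $A$ is equivalent to $C_\mT$.

\subsection*{Proof of Lemma~\ref{lem:noQ}}

Take a counterexample with $\mI$, $\mI'$ and $Z$. If $\Self \in \Phi$, introduce for each role name $r$ a fresh concept name $S_r$, interpret it as $\E r.\Self$ on both sides, and substitute it for $\E r.\Self$ in $C$. By~\eqref{c:Self}, we get a counterexample for the logic $\mL_\Psi$, where $\Psi = \Phi \setminus \{\Self\}$.

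Let $\Gamma$ consist of the Fischer-Ladner closure of $C$, all concept names and all nominals. Let $\mathit{tp}(d)$ be the set of members of $\Gamma$ that $d$ satisfies. We use the filtration lemma~\cite{FL79} in the following form. Let an equivalence on the domain of an interpretation relate only elements of equal type, and form the quotient, joining two classes by $r$ iff some of their members are so joined. Then every element has the same type as its class. The proof in~\cite{FL79} uses only that equivalent elements agree on $\Gamma$ and that the edges of the quotient are the images of the original edges. It therefore covers any such equivalence, as well as inverse roles. The cases of nominals and $U$ are immediate.

Define an interpretation $\mP$ with domain $Z$. It has an $r$-edge from $(d,d')$ to $(e,e')$ iff $r^\mI(d,e)$ and $r^{\mI'}(d',e')$. Concept names are read from the first component, and $a^\mP = (a^\mI,a^{\mI'})$. By~\eqref{c:ind}, \eqref{c:forth}, \eqref{c:O} and~\eqref{c:U}, the first projection is an $\mL_\Psi$-bisimulation between $\mP$ and $\mI$. So $(d,d')$ has type $\mathit{tp}(d)$.

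The {\em profile} of $d' \in \Delta^{\mI'}$ is
\[ \pi(d') = (\mathit{tp}(d'),\ \{\mathit{tp}(d) \mid Z(d,d')\}). \]
Let $\mJ'$ be the quotient of $\mI'$ by equality of profiles. Let $\mJ$ be the quotient of $\mP$ that identifies pairs $(d,d')$ with the same value $(\mathit{tp}(d),\pi(d'))$. We identify classes with these values. Both quotients have at most doubly exponential size.

The map $(t,\pi) \mapsto \pi$ is an $\mL_\Psi$-comparison between $\mJ$ and $\mJ'$. Only~\eqref{c:back} needs an argument. Let $(t,\pi)$ be an element of $\mJ$ and let $\rho$ be an $R$-successor of $\pi$. There are $d'$ and $e'$ with profiles $\pi$ and $\rho$ such that $R^{\mI'}(d',e')$. Since $t$ belongs to the second component of $\pi$, some $d$ of type $t$ satisfies $Z(d,d')$. By~\eqref{c:back} for $Z$, there is $e$ with $R^\mI(d,e)$ and $Z(e,e')$. Then $(\mathit{tp}(e),\rho)$ is an $R$-successor of $(t,\pi)$, as required. By the filtration lemma, we have a counterexample for $\mL_\Psi$.

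If $\Self \in \Phi$, it remains to restore the meaning of $S_r$. In $\mJ$ and $\mJ'$, every element of $S_r$ has an $r$-loop; for $\mJ$ this uses~\eqref{c:Self}. Conversely, a named element with an $r$-loop is in $S_r$, because its class is a singleton. In each of the two interpretations, replace every unnamed element by two copies, and join copies by $r$ whenever their originals are so joined. Then delete the $r$-loops at the copies that are not in $S_r$. Now $S_r$ coincides with $\E r.\Self$.

The projection onto the originals is an $\mL_\Psi$-bisimulation, since a copy that has lost a loop keeps its edges to and from the other copy. Composing these bisimulations with the above comparison gives a comparison between the new interpretations. It satisfies~\eqref{c:Self}, which is now~\eqref{c:atom} for $S_r$. The size has at most doubled.

\subsection*{Proof of Lemma~\ref{lem:Q}}

We use two results on monadic second-order logic (MSO). The MSO theory of the tree $\NN^*$ with the child relation is decidable~\cite{Rabin69}. For each MSO sentence $\varphi$ one can compute an MSO sentence that holds in a rooted transition system, with finitely many node and edge labels, iff $\varphi$ holds in its unfolding from the root~\cite{CW98}.

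\paragraph{The shape of $\mI'$.}
Call an interpretation {\em forest-like} if it is countable and deleting all edges into named elements leaves a disjoint union of rooted trees, with edges directed away from the roots and one role name on each edge. If $C$ has a counterexample, then it has one with $\mI'$ forest-like. To see this, make the counterexample countable as in the proof of Theorem~\ref{thm:pi11}. Then replace $\mI'$ by the set of its finite paths, with role names recorded, in which only the first element may be named. For an $r$-edge from the last element of a path $p$ to an element $e$, give $p$ the $r$-successor $p\,r\,e$ if $e$ is unnamed, and the one-element path $e$ otherwise. Read concept and individual names from the last element. The map to the last element is an $\mLP$-bisimulation, and we compose $Z$ with its inverse.

A forest-like interpretation can be described by finitely many subsets of $\NN^*$. They specify the domain, the concept and individual names, the role name on the tree edge entering each node, and the $r$-predecessors of $a$ for each $r$ and $a$. By~\cite{Rabin69}, it is thus decidable whether a given MSO sentence holds in some forest-like interpretation.

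\paragraph{Lifts.}
The {\em type} of an element is now the set of subconcepts of $C$ it satisfies. Let $n$ be the number of sets of subconcepts of $C$, plus the number of individual names, plus one. Add to $\mI'$ a new root with $n$ edges, labeled $1,\ldots,n$, to every element. Let $F$ be the unfolding from this root, with concept names and nominals as node labels. For a node $p$ of $F$ other than the root, let $\ell(p) \in \Delta^{\mI'}$ be the element at which $p$ ends. A {\em lift} of $\mI'$ is an interpretation $\mJ$ such that:
\begin{itemize}
\item $\Delta^\mJ$ consists of non-root nodes of $F$ and contains all $1$-children of the root;
\item $\ell(a^\mJ) = a^{\mI'}$ and $\ell(B^\mJ) \subseteq B^{\mI'}$ for all individual names $a$ and concept names $B$;
\item each child $q$ of a node in $\Delta^\mJ$ has a {\em target} in $\Delta^\mJ$, which is either $q$ itself or some $a^\mJ$ with $\ell(q) = a^{\mI'}$;
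\item the $r$-successors of $p$ in $\mJ$ are the targets of the $r$-children of $p$.
\end{itemize}
The $r$-children of $p$ correspond bijectively to the $r$-successors of $\ell(p)$, and $\ell$ takes the same value on a child and on its target. Hence the restriction of $\ell$ to $\Delta^\mJ$ is an $\mLP$-comparison between $\mJ$ and $\mI'$. So $C$ has a counterexample whenever some $\mI'$ has the following property:
\begin{equation}\label{eq:lift}
\text{there are a lift $\mJ$ of $\mI'$ and a node $p \in C^\mJ$ with $\ell(p) \notin C^{\mI'}$.}
\end{equation}

This is an MSO property of $F$. A lift is given by finitely many sets of nodes, and its roles are definable from them. The semantics of $C$ is expressible in MSO. The truth value of $C$ at $\ell(p)$ in $\mI'$ equals its value at $p$ in $F$ without the root, with nominals read as node labels. By~\cite{CW98}, we can therefore compute an MSO sentence that expresses~\eqref{eq:lift} in $\mI'$ with the added root. That root is joined to all elements in the same way, so it can be eliminated from the sentence. Thus it is decidable whether some forest-like interpretation has the property~\eqref{eq:lift}.

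\paragraph{From a counterexample to a lift.}
It remains to show that the second interpretation of any counterexample $\mI$, $\mI'$, $Z$, $(x,x')$ satisfies~\eqref{eq:lift}. Select from $Z$ the pair $(x,x')$, all pairs $(a^\mI,a^{\mI'})$ and, for each type realized in $\mI$, one pair whose first component has that type. Then, for each $d' \in \Delta^{\mI'}$ that is not yet a second component, select one pair $(d,d')$. These choices are possible by~\eqref{c:U}. Each $d'$ is the second component of at least one and at most $n$ selected pairs. Represent each selected pair $(d,d')$ by its own child $p$ of the root with $\ell(p) = d'$, using the label $1$ first. Put $p$ in $\Delta^\mJ$ and set $\gamma(p) = d$. Let $a^\mJ$ be the node that represents $(a^\mI,a^{\mI'})$.

We extend $\Delta^\mJ$ and $\gamma$ downwards, keeping $Z(\gamma(p),\ell(p))$ true. Given $p \in \Delta^\mJ$ and a role name $r$, take a bijection $h$ for this pair as in~\eqref{c:Q}. For an $r$-child $q$ of $p$, let $e = h^{-1}(\ell(q))$.
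\begin{itemize}
\item If $e = a^\mI$ for some $a$, then $\ell(q) = a^{\mI'}$ by~\eqref{c:O}. Let the target of $q$ be $a^\mJ$.
\item Otherwise, put $q$ in $\Delta^\mJ$, make it its own target, and set $\gamma(q) = e$.
\end{itemize}
Finally, let $B^\mJ = \gamma^{-1}(B^\mI)$ for each concept name $B$. By~\eqref{c:atom}, $\mJ$ is a lift.

The map $\gamma$ sends the $r$-successors of each $p$ bijectively onto those of $\gamma(p)$. By~\eqref{c:O}, the only pair of $Z$ with first component $a^\mI$ is $(a^\mI,a^{\mI'})$, so $\gamma(p) = a^\mI$ iff $p = a^\mJ$. Thus $\gamma$ is an $\mL_{\{O,Q\}}$-bisimulation between $\mJ$ and $\mI$. Its range meets every type realized in $\mI$, which takes care of $\E U$ and $\V U$. By induction, $p$ and $\gamma(p)$ satisfy the same subconcepts of $C$. The node that represents $(x,x')$ therefore witnesses~\eqref{eq:lift}.

\end{document}
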